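# Exact Recovery Threshold in the Dynamic Binary Censored Block Model with Noise Memory and Hidden Past Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the dynamic binary censored block model when edges and their errors persist in time and no past label is available. The lifetime of an edge and its sequence of errors may have an arbitrary joint law with finite mean lifetime. The sharp threshold for exact recovery of the current labels and the optimal error exponent are found. Both depend on the noise only through its density and the conditional probability of an edge error given the history of that edge. A semidefinite program on a bounded number of snapshots attains the threshold, even in regimes where it cannot be tight. The converse holds for estimators that know the entire past, including its labels. The known threshold for independent snapshots is the worst case, and noise memory can reduce the required edge density by an arbitrarily large factor.**

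***Index Terms*—Community detection, dynamic censored block model, noise with memory, semidefinite programming, error exponent**

## I. Introduction

In the censored block model (CBM), binary node labels are inferred from noisy parities observed on the edges of a random graph [1]. For a single graph, semidefinite programming (SDP) attains the exact recovery threshold [2] and the optimal error exponent [3]. Sharp thresholds are also known for general and edge-labeled block models with communities of linear size [4], [5], and for models with side information [6]–[9].

Less is known for graphs that evolve. Detectability with changing labels is studied in [10], and with persistent edges in [11]. Optimal rates for layer-dependent labels and conditionally independent layers appear in [12]. Temporally dependent edges are treated in [13], where the labels do not change. The closest work is that of Moghaddam, Esmaeili, and Nosratinia [14], who give a sharp threshold, attained by SDP, for the CBM with Markov labels. Their estimator receives the true past labels, and their edges and errors are drawn afresh in each snapshot.

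This paper removes both assumptions. It finds the threshold when labels change and the noise has memory of unbounded length, and shows that hiding the past labels does not move it. The threshold is strictly better than that of [14] whenever the latter is nontrivial and the history of an edge carries information about its next error. Treating label trajectories as communities does not reduce the problem to [4], [5]. Some trajectories are polynomially rare, and the current labels can be recoverable when the trajectories are not. For the second reason, we replace the dual certificate of [14] with a node-by-node description of every SDP optimum.

Several ingredients are borrowed. The relaxation combines local distributions with a semidefinite constraint, as in [15], [16]. The exponent is a Chernoff–Hellinger divergence [4] tilted by the prior, as in [6], [9]. Comparison with a genie is used in [4], [8], and the sparsity of atypical nodes in [17]. The benefit of noise memory is classical in channel coding [18], and the argument of Section V-C resembles error-event analysis on a trellis [19].

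Section II describes the model. Section III treats first-order Markov labels, and Section IV treats general dependency. Section V contains the proofs, and Section VI concludes.

## II. Model and Settings

Node $i\in[n]$ has label $g_i(u)\in\{\pm1\}$ at time $u$. The snapshot $\boldsymbol A(u)$ is symmetric, with entries

$$A_{ij}(u)=g_i(u)\,g_j(u)\,N_{ij}(u),\qquad N_{ij}(u)\in\{0,\pm1\}.$$

The label processes are i.i.d. over nodes. The noise processes are i.i.d. over pairs and independent of the labels. Their laws are known. Write $\lambda=\ln n$. The error of an estimate of the current labels $\boldsymbol g(t)$ is

$$\mathrm{err}=\min_{\pm}\big|\{i:\hat g_i\ne\pm g_i(t)\}\big|,$$

and exact recovery means $\mathbb P(\mathrm{err}=0)\to1$.

*Session noise.* Let $\omega$ be a random nonempty word over $\{\pm1\}$ with any fixed law such that $\mathbb E|\omega|<\infty$. The process $N_{ij}$ is the stationary concatenation of i.i.d. blocks. Each block is either a copy of $\omega$, called a session, or the single symbol $0$. The probability of a session is chosen so that $\mathbb P(N_{ij}(u)\neq0)=a\lambda/n$, for a fixed $a>0$.

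Given $N_{ij}(t)\ne0$, let $V$ be the possibly empty part of the current session that precedes $t$. Thus

$$\mathbb P(V=v)=\frac{\mathbb P(\omega\text{ begins with }v,\ |\omega|>|v|)}{\mathbb E|\omega|}.$$

Define

$$\zeta\triangleq\mathbb P\big(N_{ij}(t)=-1\mid N_{ij}(t)\ne0,\,V\big),\qquad \xi\triangleq\mathbb E\zeta,$$

and assume $\xi<1/2$. Each snapshot is then a standard CBM with parameters $(a,\xi)$. The noise of [14] is the case $|\omega|=1$.

For $s\in[0,1]$, a product $p^{1-s}q^s$ is read as $0$ whenever $pq=0$. Let

$$\Phi_s(z)\triangleq1-z^{1-s}(1-z)^s-z^s(1-z)^{1-s}.$$

*Windows.* On the times $t-\tau,\dots,t$, the trajectory $x_i^*=(g_i(u))_u$ lies in $\mathcal X=\{\pm1\}^{\tau+1}$. Words are multiplied coordinatewise, so $\mathcal X$ is a group with identity $\mathbf 1$, and $A_{ij}=x_i^*x_j^*N_{ij}$. Let $\pi_n$ be the law of $x_i^*$. For each fixed $\tau$, all models in this paper satisfy

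$$\pi_n\to\pi,\qquad \pi_n(x)=n^{-b(x)+o(1)},\qquad \mathbb P(N_{ij}=\ell)=(\nu(\ell)+o(1))\frac{\lambda}{n}\quad(\ell\ne0),\tag{1}$$

with $b$ and $\nu$ finite. For session noise, two sessions of a pair meet the window with probability $O(\lambda^2/n^2)$, so $\nu$ exists and is determined by a single session. Let $\mathcal L$ be the support of $\nu$.

## III. First-Order Markov Labels with Session Noise

Let each label be a stationary symmetric Markov chain with persistence probability $\eta_n$. Assume that $\eta_n$ converges to a point of $[1/2,1]$ and that $1-\eta_n=n^{-\alpha+o(1)}$ with $0\le\alpha<\infty$.

Set $W_{ij}(d)=\ln\nu(A_{ij}d)$ if $A_{ij}\in\mathcal L$, and $W_{ij}=0$ otherwise. The posterior of the trajectories suggests maximizing $\sum_{i<j}W_{ij}(x_ix_j)+\sum_i\ln\pi_n(x_i)$. To relax this problem, assign to each $S\subset[n]$ with $|S|\le3$ a probability law $P_S$ for $(x_i)_{i\in S}$. Write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for probability and expectation under these local laws. The SDP is

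$$\begin{aligned}\max_{\{P_S\}}\quad&F=\sum_{i<j}\tilde{\mathbb E}\,W_{ij}(x_ix_j)+\sum_i\tilde{\mathbb E}\ln\pi_n(x_i)\\ \text{subject to}\quad&\text{the laws }P_S\text{ have consistent marginals},\\ &\boldsymbol Y=\big[\tilde{\mathbb P}(x_i=x,\,x_j=y)\big]_{(i,x),(j,y)}\succeq0.\end{aligned}\tag{2}$$

It has $O(n^3)$ variables and constraints for fixed $\tau$. From any optimum, form $Z_{ij}=\tilde{\mathbb E}[x_i(t)x_j(t)]$ and output $\hat g_i=\operatorname{sign}Z_{1i}$.

The weights are finite when $\mathcal L$ is *sign-closed*, that is, $\mathcal Ld=\mathcal L$ for all $d\in\mathcal X$. Otherwise the estimator first flips each nonzero observed entry independently with a small fixed probability $\theta\in(0,1/2)$, and uses the resulting $\nu$.

Define

$$\mu\triangleq\max_{0\le s\le1}\big\{s\alpha+a\,\mathbb E\,\Phi_s(\zeta)\big\}.\tag{3}$$

**Theorem 1.** *For every $\varepsilon>0$ there are $\tau$ and $\theta$, independent of $n$, such that the SDP estimator, given $\boldsymbol A(t-\tau),\dots,\boldsymbol A(t)$ and no labels, satisfies $\mathbb E\,\mathrm{err}\le n^{1-\mu+\varepsilon}$ for all large $n$. In particular, it achieves exact recovery if $\mu>1$.*

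*Proof.* See Section V-C. □

**Theorem 2.** *Every estimator, even one given all snapshots up to time $t$ and all labels before $t$, satisfies $\mathbb E\,\mathrm{err}\ge n^{1-\mu-o(1)}$. If $\mu<1$, then $\mathbb P(\mathrm{err}=0)\to0$.*

*Proof.* See Section V-C. □

For independent snapshots, (3) becomes $\mu_0=\max_s\{s\alpha+a\Phi_s(\xi)\}$. The two cases of [14, Theorems 1 and 2] correspond to an interior maximizer and to $s=1$. Here $\alpha$ is normalized as in the proofs of [14], with their $C_1$ read as $\ln\frac{1-\xi}{\xi}$.

**Corollary 1.** *Always $\mu\ge\mu_0$. If $\alpha<1$ and $\zeta$ is not constant, the critical value of $a$ is strictly smaller than for independent snapshots with the same $\xi$. The ratio of the two critical values can be arbitrarily large.*

*Proof.* For $0<s<1$, $\Phi_s$ is strictly convex, so Jensen's inequality gives $\mu\ge\mu_0$. If $\mu_0=1>\alpha$ and $\zeta$ is not constant, the maximizer for $\mu_0$ is interior, and hence $\mu>1$.

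For the last claim, let a session continue at each step with probability $\rho\in(0,1)$. Its first symbol has error probability $\xi$. Each later symbol copies its predecessor with probability $\kappa>0$ and is otherwise redrawn. Then $\zeta=(1-\kappa)\xi$ with probability at least $\rho/2$, so

$$\mu\ge\tfrac12a\rho\big(1-\sqrt{1-\kappa^2}\big)\quad\text{for all }\xi<1/2.$$

In contrast, $\mu_0\ge1$ requires $a\ge(1-\alpha)/\Phi_{1/2}(\xi)$, which diverges as $\xi\to1/2$. □

*Example: recovery without tightness.* Let $\alpha=0$, and let $\omega$ equal $(+,+)$, $(-,+)$, $(-,-)$ with probabilities $\frac12,\frac14,\frac14$. Then $\xi=3/8$ and $\mu=a/4$. The critical density is $a=4$, compared with about $31.5$ for independent snapshots.

In reversed time, (3) equals $a\big(1-(\sqrt2+\sqrt3)/4\big)$, which is below $1$ for $a<4.68$. By Theorem 2, the oldest labels of a window then cannot be recovered from that window. For $4<a<4.68$, the SDP therefore recovers the current labels although no window can be recovered as a whole.

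## IV. Generalization to Arbitrary Dependency for Labels and Noise

Now fix $\tau$ and allow any label and noise laws satisfying (1). Neither stationarity nor sessions are required, so a fixed measurement graph is included. The labels at a possibly empty set $R$ of past times are revealed, and each $x_i$ in (2) is restricted to agree with them. Define

$$D_s(d)\triangleq\sum_{\ell\ne0}\big[\nu(\ell)-\nu(\ell)^{1-s}\nu(\ell d)^s\big],$$

$$J(x,y)\triangleq\max_{0\le s\le1}\big\{(1-s)b(x)+s\,b(y)+D_s(xy)\big\},$$

$$J\triangleq\min\{J(x,y):x_R=y_R,\ x(t)\ne y(t)\}.$$

Let $H=\{e\in\mathcal X:e_R=\mathbf 1\}$ and $\Gamma=\{e\in H:\pi(e\,\cdot)=\pi\}$. Achievability uses two nondegeneracy conditions:

- **(C1)** $\nu(d\,\cdot)\ne\nu$ for every $d\neq\mathbf 1$.
- **(C2)** $b(e\,\cdot)=b$ for every $e\in\Gamma$.

Condition (C1) holds if each snapshot is a CBM with $a>0$ and $\xi<1/2$. Condition (C2) holds if $b\equiv0$. It also holds if $\pi_n(x)=\pi_n(-x)$ and consecutive labels have nonzero correlation under $\pi$, because then $\Gamma\subset\{\pm\mathbf 1\}$.

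**Theorem 3.** *Assume (1), (C1), and (C2). If $\mathcal L$ is sign-closed, the SDP estimator satisfies $\mathbb E\,\mathrm{err}\le n^{1-J+o(1)}$. If, in addition, all past labels are revealed and $J>1$, then $\boldsymbol Z=\boldsymbol g(t)\boldsymbol g^T(t)$ with probability $1-o(1)$. For general $\mathcal L$ and any $\varepsilon>0$, a sufficiently small $\theta$ gives $\mathbb E\,\mathrm{err}\le n^{1-J+\varepsilon}$ for large $n$.*

*Proof.* See Section V-A. □

**Theorem 4.** *Assume only (1). Every possibly randomized estimator based on the window and the revealed labels satisfies $\mathbb E\,\mathrm{err}\ge n^{1-J-o(1)}$. If $J<1$, then $\mathbb P(\mathrm{err}=0)\to0$.*

*Proof.* See Section V-B. □

### A. Example: Markov labels of order $r$

Let the labels be a stationary Markov chain of order $r$ satisfying (1), and consider session noise. For $w\in\{\pm1\}^r$, let $b(w,\pm1)$ be the exponent of the corresponding $r+1$ consecutive labels. Define

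$$\mu^{(r)}\triangleq\min_w\max_{0\le s\le1}\big\{(1-s)b(w,+1)+s\,b(w,-1)+a\,\mathbb E\,\Phi_s(\zeta)\big\}.$$

**Theorem 5.** *Theorem 2 holds with $\mu^{(r)}$ in place of $\mu$. So does Theorem 1, provided (C2) holds on every window with $R=\emptyset$.*

*Proof.* See Section V-C. □

For $r=2$ this differs from [14, Theorems 3 and 4], which use a single scalar $w_2$. That scalar vanishes for the chain that copies $g_i(t-2)$ with probability $1-n^{-2}$, although the past labels alone then give exact recovery. It therefore cannot determine the threshold in general.

## V. Proofs

### A. Proof of Theorem 3

Assume first that $\mathcal L$ is sign-closed. Constants denoted by $C$ depend only on $\nu$ and $\tau$. Call $i$ and $j$ *neighbors* if $N_{ij}\in\mathcal L$. For $\ell\in\mathcal L$, let $\boldsymbol E^\ell$ have zero diagonal and entries

$$E^\ell_{ij}=\mathbb 1(N_{ij}=\ell)-\nu(\ell)\lambda/n.$$

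Fix $\delta>0$. Node $i$ is *typical* if $b(x_i^*)=0$ and, for each $\ell\in\mathcal L$, the number of $j$ with $N_{ij}=\ell$ is within $\delta\lambda$ of $\nu(\ell)\lambda$. Let $U$ be the set of typical nodes and $B$ its complement.

**Lemma 1.** *For all $\delta,K>0$ there are constants $c,M>0$ such that, with probability $1-O(n^{-K})$:*

1. *$\|\boldsymbol E^\ell\|\le\delta\lambda$ for all $\ell\in\mathcal L$;*
2. *$|B|\le n^{1-c}$;*
3. *each node has at most $M\lambda$ neighbors, of which at most $M$ lie in $B$;*
4. *each $x$ with $b(x)=0$ is the trajectory of $(1+o(1))n\pi_n(x)$ nodes of $U$.*

*Proof.* By [20, Theorem 5.2], the adjacency matrix of a graph with independent edges of probability $O(\lambda/n)$ is within $O(\sqrt\lambda)$ of its mean in operator norm, with probability at least $1-n^{-K}$. Since $\|\mathbb E\boldsymbol E^\ell\|=o(\lambda)$, item 1 follows.

Fix a set $S$ of constant size $m$ and a node $i\notin S$. For large $n$, an atypical $j\in S$ either has $b(x_j^*)>0$, or has an edge count to the complement of $S\cup\{i\}$ that deviates from $\nu(\ell)\lambda$ by more than $\delta\lambda/2$. These $m$ events are independent of each other and of the noise inside $S\cup\{i\}$. By the Chernoff bound, each has probability at most $n^{-2c}$, where $c>0$ does not depend on $m$.

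Hence $\mathbb E\binom{|B|}{m}\le n^{m(1-2c)}$, and Markov's inequality gives $\mathbb P(|B|>n^{1-c})=O(n^{-cm})$. The probability that some node has $m$ neighbors in $B$ is at most $n^{m+1}(C\lambda/n)^mn^{-2cm}$. Both are $O(n^{-K})$ for large $m$. The degree bound and item 4 follow from the Chernoff bound and item 2. □

Change variables to $e_i=x_ix_i^*\in H$. Put $h=\ln\pi_n$ and

$$\psi_\ell(d)=\ln\frac{\nu(\ell d)}{\nu(\ell)},\qquad\psi_{ij}=\sum_{\ell\in\mathcal L}\mathbb 1(N_{ij}=\ell)\,\psi_\ell.$$

Up to an additive constant,

$$F=\sum_{i<j}\tilde{\mathbb E}\,\psi_{ij}(e_ie_j)+\sum_i\tilde{\mathbb E}\,h(x_i^*e_i).$$

**Lemma 2.** *Replacing every $e_i$ by a function $f_i(e_{k(i)})\in H$ of a single variable preserves feasibility.*

*Proof.* The new law on $S$ is the image of the old law on $k(S)$, and these images are consistent. Write $\tilde{\mathbb P}(e_i=e,e_j=e')=\langle\gamma_{i,e},\gamma_{j,e'}\rangle$, which is possible since $\boldsymbol Y\succeq0$. The new matrix is the Gram matrix of the vectors $\sum_{e':f_i(e')=e}\gamma_{k(i),e'}$. □

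**Lemma 3.** *Let $\delta$ be sufficiently small and $n$ large. On the event of Lemma 1, every optimum has a node $k\in U$ such that $\tilde{\mathbb P}(e_k\in\Gamma)=1$ and $\tilde{\mathbb P}(e_i=e_k)=1$ for all $i\in U$.*

*Proof.* Let $d_{ij}=\tilde{\mathbb P}(e_i\ne e_j)$. Choose $k\in U$ to minimize $z=\sum_{i\in U}d_{ik}$, and let $z_0=\tilde{\mathbb P}(e_k\notin\Gamma)$. Then

$$\sum_{i<j\in U}d_{ij}\ge|U|z/2\ge nz/4.\tag{4}$$

Let $\sigma=e_k$ if $e_k\in\Gamma$, and $\sigma=\mathbf 1$ otherwise. Replace $e_i$ by $\sigma$ for every $i\in U$, leaving $B$ unchanged. By Lemma 2 this is feasible, so its value $F'$ is at most $F$. We bound the three parts of $F-F'$.

*Pairs inside $U$.* These contribute zero to $F'$. Their contribution to $F$ is

$$\sum_\ell\sum_{i<j\in U}\Big(\nu(\ell)\frac\lambda n+E^\ell_{ij}\Big)\tilde{\mathbb E}\,\psi_\ell(e_ie_j).\tag{5}$$

The measures $\nu$ and $\nu(d\,\cdot)$ have equal mass. By (C1) and positivity of relative entropy, there is $c_1>0$ with $\sum_\ell\nu(\ell)\psi_\ell(d)\le-4c_1$ for all $d\ne\mathbf 1$. By (4), the terms with $\nu(\ell)\lambda/n$ sum to at most $-c_1\lambda z$.

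For the other terms, let $\beta_{i,e}=\gamma_{i,e}-\gamma_{k,e}$, so that $\sum_e\|\beta_{i,e}\|^2=2d_{ik}$. Since $\psi_\ell(\mathbf 1)=0$,

$$\tilde{\mathbb E}\psi_\ell(e_ie_j)=\tilde{\mathbb E}\psi_\ell(e_ie_k)+\tilde{\mathbb E}\psi_\ell(e_je_k)+\sum_{e,e'}\psi_\ell(ee')\langle\beta_{i,e},\beta_{j,e'}\rangle.$$

For $i\in U$, typicality and Lemma 1 give $|\sum_{j\in U}E^\ell_{ij}|\le2\delta\lambda$. Also $|\tilde{\mathbb E}\psi_\ell(e_ie_k)|\le Cd_{ik}$. The first two terms therefore contribute at most $C\delta\lambda z$. So does the third, because

$$\Big|\sum_{i,j\in U}E^\ell_{ij}\langle\beta_{i,e},\beta_{j,e'}\rangle\Big|\le2z\,\|\boldsymbol E^\ell\|.$$

Thus (5) is at most $-(c_1-C\delta)\lambda z$.

*Pairs between $U$ and $B$.* For neighbors $i\in U$ and $j\in B$, the law on $\{i,j,k\}$ gives

$$\tilde{\mathbb E}[\psi_{ij}(e_ie_j)-\psi_{ij}(\sigma e_j)]\le C\,\tilde{\mathbb P}(e_i\ne\sigma)\le C(d_{ik}+z_0).$$

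By Lemma 1, the sum is at most $CMz+CM\lambda n^{1-c}z_0$.

*Prior terms.* For $e\in H\setminus\Gamma$, let $\varphi_e(x)=\max\{h(xe)-h(x),-T\}$. Since $\pi(e\,\cdot)\ne\pi$, we can fix $T,c_2>0$ such that, for all these $e$,

$$\sum_{x:\pi(x)>0}\pi(x)\max\Big\{\ln\frac{\pi(xe)}{\pi(x)},-T\Big\}\le-2c_2.$$

If $\pi(x)=0$, then $\pi_n(x)\varphi_e(x)\le-\pi_n(x)\ln\pi_n(x)\to0$. Item 4 of Lemma 1 now gives $\sum_{i\in U}\varphi_e(x_i^*)\le-c_2n$.

We have $h\le0$, and (C2) gives $h(x_i^*\sigma)\ge-\delta\lambda$ for $i\in U$. Checking the cases $e_i=e_k$ and $e_i\ne e_k$ separately,

$$h(x_i^*e_i)-h(x_i^*\sigma)\le\mathbb 1(e_k\notin\Gamma)\,\varphi_{e_k}(x_i^*)+(T+\delta\lambda)\,\mathbb 1(e_i\ne e_k).$$

The prior terms thus contribute at most $-c_2nz_0+(T+\delta\lambda)z$.

Adding the three parts,

$$0\le F-F'\le-(c_1-C\delta-o(1))\lambda z-(c_2-o(1))nz_0.$$

For $\delta<c_1/(2C)$, this forces $z=z_0=0$. □

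A genie who knows all other trajectories would score $e\in H$ at node $i$ by

$$G_i(e)=h(x_i^*e)+\sum_{j\ne i}\psi_{ij}(e).$$

Let $\hat e_i$ maximize $G_i$, and put $y_i=e_ie_k$. The next lemma shows that the SDP follows the genie at every node, including those where the genie is wrong.

**Lemma 4.** *In the setting of Lemma 3, for each $\varepsilon>0$, all large $n$, and all $i$,*

$$\tilde{\mathbb E}\,[G_i(\hat e_i)-G_i(y_i)]\le\varepsilon\lambda\,\tilde{\mathbb P}(y_i\ne\hat e_i).$$

*Proof.* Replace only $e_i$ by $\hat e_ie_k$. By Lemma 2 and optimality,

$$0\le\tilde{\mathbb E}[h(x_i^*y_ie_k)-h(x_i^*\hat e_ie_k)]+\sum_{j\neq i}\tilde{\mathbb E}[\psi_{ij}(y_iy_j)-\psi_{ij}(\hat e_iy_j)].$$

Each bracket vanishes when $y_i=\hat e_i$. Since $e_k\in\Gamma$, (C2) shows that deleting $e_k$ changes the first bracket by $o(\lambda)$. For $j\in U$ we have $y_j=\mathbf 1$ almost surely. For each of the at most $M$ neighbors $j\in B$, deleting $y_j$ changes its bracket by at most $C$. The right side is therefore at most

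$$\tilde{\mathbb E}[G_i(y_i)-G_i(\hat e_i)]+(CM+o(\lambda))\,\tilde{\mathbb P}(y_i\ne\hat e_i).\qquad\square$$

Call $i$ *ambiguous* if $G_i(e)\ge G_i(\mathbf 1)-5\varepsilon\lambda$ for some $e\in H$ with $e(t)=-1$. For $s\in[0,1]$,

$$\mathbb E\exp(s\psi_{ij}(e))=1-(D_s(e)+o(1))\lambda/n.$$

By Markov's inequality, the probability that $x_i^*=x$ and a given $e$ makes $i$ ambiguous is at most

$$\pi_n(x)^{1-s}\pi_n(xe)^s\,n^{-D_s(e)+5\varepsilon+o(1)}.$$

Optimizing $s$ and summing over $(x,e)$ gives $\mathbb P(i\text{ is ambiguous})\le n^{-J+5\varepsilon+o(1)}$.

If $i$ is not ambiguous, Lemma 4 gives $\tilde{\mathbb P}(y_i(t)=-1)\le1/5$. If neither $1$ nor $i$ is ambiguous, the law on $\{1,i,k\}$ gives

$$Z_{1i}\,g_1(t)g_i(t)=\tilde{\mathbb E}[y_1(t)y_i(t)]\ge1/5,$$

so $\hat g_i=g_1(t)g_i(t)$. Charge $n$ errors if node $1$ is ambiguous or the event of Lemma 1 fails. Then

$$\mathbb E\,\mathrm{err}\le2n^{1-J+5\varepsilon+o(1)}+O(n^{1-K}).$$

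Taking $K>J$ and letting $\varepsilon\downarrow0$ proves the first claim.

If all past labels are revealed, then $|H|=2$. If also $J>1$, then for small $\varepsilon$ no node is ambiguous, with probability $1-o(1)$. In that case $\hat e_i=\mathbf 1$, and Lemma 4 forces $y_i=\mathbf 1$ for all $i$. This proves the second claim.

Finally, for general $\mathcal L$, the random flips produce an intensity $\nu_\theta$ with sign-closed support. The map $\nu\mapsto\nu_\theta$ is invertible and commutes with sign changes, so (C1) is preserved. As $\theta\to0$, the new $D_s(d)$ converges to the original one for each $s\in(0,1)$. Since $D_s(d)$ is continuous on $[0,1]$, the new exponent $J_\theta$ satisfies $\liminf_{\theta\to0}J_\theta\ge J$. □

### B. Proof of Theorem 4

Let $S$ consist of the first $\lfloor n/\lambda^2\rfloor$ nodes. Let $S'$ contain those $i\in S$ with $N_{ij}=0$ for all $j\in S\setminus\{i\}$. Since $\mathbb E|S\setminus S'|=O(|S|/\lambda)$, we have $|S'|\ge|S|/2$ with probability $1-o(1)$.

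Reveal all trajectories outside $S'$. The information about $i\in S'$ is then

$$O_i=\big((x_i^*)_R,\ (x_i^*N_{ij})_{j\notin S}\big).$$

Given $S'$, the pairs $(x_i^*,O_i)$, $i\in S'$, are i.i.d. and independent of the remaining data. Let $q_n$ be the Bayes error for guessing $g_i(t)$ from $O_i$.

**Lemma 5.** $q_n\ge n^{-J-o(1)}$.

*Proof.* Let $(x,y)$ attain $J$, and put $d=xy$. Let $s$ maximize the smooth function $f(s)=(1-s)b(x)+sb(y)+D_s(d)$ on $[0,1]$. After multiplication by $x$, the observed words have intensity $\nu(\ell)$ under $x_i^*=x$ and $\nu(\ell d)$ under $x_i^*=y$.

Put $\nu_s(\ell)=\nu(\ell)^{1-s}\nu(\ell d)^s$. Let $\mathcal E$ be the event that each $\ell\ne0$ occurs exactly $\lfloor\nu_s(\ell)\lambda\rfloor$ times among these words. Stirling's formula for the multinomial law gives

$$-\frac{\ln\mathbb P(\mathcal E\mid x)}{\lambda}\to\sum_\ell\Big[\nu(\ell)-\nu_s(\ell)+\nu_s(\ell)\ln\frac{\nu_s(\ell)}{\nu(\ell)}\Big]=D_s-s\,\partial_sD_s,$$

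where the logarithmic term is zero if $\nu_s(\ell)=0$. Under $y$, the limit is $D_s+(1-s)\partial_sD_s$. Hence

$$\pi_n(x)\mathbb P(\mathcal E\mid x)=n^{-f(s)+sf'(s)+o(1)},$$

$$\pi_n(y)\mathbb P(\mathcal E\mid y)=n^{-f(s)-(1-s)f'(s)+o(1)}.$$

At a maximizer, $sf'(s)\ge0$ and $(1-s)f'(s)\le0$, so both quantities are at least $n^{-J-o(1)}$. Each likelihood is constant on $\mathcal E$, while $x_R=y_R$ and $x(t)\ne y(t)$. Thus $q_n$ is at least the smaller of the two. □

Form $m=\lfloor|S'|/2\rfloor$ disjoint pairs $(i,j)$ in $S'$, and reveal the trajectory of the second node of each pair. Any estimator yields the guess $\hat g_i\hat g_jg_j(t)$ for $g_i(t)$. A wrong guess forces an error in that pair under either global sign. Given $S'$, independence implies that the expected number of wrong guesses is at least $mq_n$, and that all are right with probability at most $(1-q_n)^m$. Since $m=n^{1-o(1)}$ with probability $1-o(1)$, Lemma 5 proves both claims. □

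### C. Proof of Theorems 1, 2, and 5

For the chain of Section III, $b(x)$ is $\alpha$ times the number of sign changes in $x$. Since $\Phi_s=\Phi_{1-s}$, we get $\mu^{(1)}=\mu$. Condition (C2) holds because either $\eta_n\to1/2$ and $b\equiv0$, or consecutive labels have positive limiting correlation. It is therefore enough to prove Theorem 5.

Let $\epsilon_m=a\,\mathbb P(|V|\ge m)$, which tends to $0$ as $m\to\infty$. Fix $m\ge r$.

*Achievability.* Condition (C1) holds because $\xi<1/2$. By Theorem 3, it suffices to show that $J\ge\mu^{(r)}-\epsilon_m$ for $R=\emptyset$ and large $\tau$.

We can write $D_s(d)=\sum_\ell\chi_s(\nu(\ell),\nu(\ell d))$, where $\chi_s(p,q)=(1-s)p+sq-p^{1-s}q^s$. This function is nonnegative, convex, and homogeneous, and hence subadditive. Merging words into disjoint classes, or discarding words, can therefore only decrease the sum. Take $x,y$ with $x(t)\ne y(t)$, and let $d=xy$.

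First suppose that, for some $u\ge t-\tau+m$, we have $d(u)=-1$ and $d=1$ at the $m$ preceding times. For $|v|<m$, form the two classes of words whose restrictions to $u-m,\dots,u$ are $(0,\dots,0,v,\pm1)$. They have masses $a\mathbb P(V=v)(1-\zeta(v))$ and $a\mathbb P(V=v)\zeta(v)$, and $d$ exchanges them. Hence

$$D_s(d)\ge a\,\mathbb E\big[\Phi_s(\zeta)\mathbb 1(|V|<m)\big]\ge a\,\mathbb E\Phi_s(\zeta)-\epsilon_m.$$

Let $w$ be the $r$ labels that $x$ and $y$ share just before $u$. By stationarity, $b(x)\ge b(w,x(u))$ and $b(y)\ge b(w,-x(u))$. Thus $J(x,y)\ge\mu^{(r)}-\epsilon_m$.

Otherwise, each disagreement at a time $u\ge t-\tau+m$ is preceded by another within $m$ steps. Starting from $t$, this gives at least $\tau/m$ disagreements. For an integer $Q$, select at least $\tau/(mQ)$ of them that are at least $Q$ apart.

Classify words by the first selected time at which they are nonzero, and by their sign at that time. A session covering that time and an earlier selected time has age at least $Q$. So the two classes of each selected time have masses within $\epsilon_Q$ of $a(1-\xi)$ and $a\xi$, and $d$ exchanges them. For a large fixed $Q$, each selected time contributes at least $a\Phi_{1/2}(\xi)/2>0$. Therefore

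$$J(x,y)\ge D_{1/2}(d)\ge\frac{\tau\,a\,\Phi_{1/2}(\xi)}{2mQ},$$

which exceeds $\mu^{(r)}$ for large $\tau$.

*Converse.* Consider the window with $\tau=m$, all past labels revealed, and the modified noise

$$N'_{ij}=\begin{cases}0&\text{if }N_{ij}(t)=0,\\(0,\dots,0,V,N_{ij}(t))&\text{if }N_{ij}(t)\ne0,\ |V|<m,\\(1,\dots,1)&\text{if }N_{ij}(t)\ne0,\ |V|\ge m.\end{cases}$$

An observer of this model can tell the three cases apart, and can simulate the entire original history with the correct joint law with $\boldsymbol g(t)$:

- Earlier labels are drawn given the revealed ones. By the Markov property, they are conditionally independent of $\boldsymbol g(t)$.
- In the first case, the noise history is drawn given $N_{ij}(t)=0$.
- In the second case, $V$ and $A_{ij}(t)$ are known. The noise before the session is drawn given $V$, and is conditionally independent of $N_{ij}(t)$.
- In the third case, $g_i(t)g_j(t)$ is known. The whole noise history is drawn given $N_{ij}(t)\neq0$ and $|V|\ge m$.

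Theorem 4 for the modified model therefore applies to every estimator in Theorem 2. The only admissible $d$ flips the current label, and

$$D_s(d)=a\,\mathbb E\big[\Phi_s(\zeta)\mathbb 1(|V|<m)\big]+\epsilon_m\le a\,\mathbb E\Phi_s(\zeta)+\epsilon_m.$$

Each $w$ has an extension $w'$ to $m$ past labels whose conditional probability given $w$ has exponent zero. The Markov property then gives $b(w',\pm1)=b(w,\pm1)$. Thus $J\le\mu^{(r)}+\epsilon_m$ in the modified model. Letting $m\to\infty$ completes the proof. □

## VI. Conclusions

For the dynamic binary CBM with Markov labels and session noise, exact recovery of the current labels has the sharp threshold $\mu=1$, and the optimal expected number of errors is $n^{1-\mu+o(1)}$. Independent snapshots are the least favorable noise with a given marginal law. An SDP that sees a bounded window and no labels approaches the exponent of an estimator that knows the whole past. The size of this SDP is polynomial in $n$ but exponential in the window length. The boundary case $\mu=1$, unknown model parameters, and label laws violating (C2) are not settled here.
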